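# A two-thirds threshold for frequency sparsity in spectrotemporal pursuit of Gaussian time series

Claude

*Autonomous unpublished manuscript*

Spectrotemporal pursuit fits a time series by modulated sinusoids and penalizes each frequency by a power $\gamma$ of the roughness of its envelope. Its two priors, with $\gamma=1$ and $\gamma=1/2$, are both meant to give estimates that are sparse in frequency. We ask whether they do, and show that the dividing exponent is $2/3$. We treat the unsmoothed priors and zero-mean complex Gaussian signals with bounded covariance in white noise. The record has $N$ windows of length $W$, the grid has $K\ge W$ frequencies, and all results hold with probability tending to one as $N\to\infty$. Let $\gamma<2/3$, let the signal energy per window be bounded, and let $\log K=o(N^{1-3\gamma/2})$. Once the normalized regularization level exceeds a constant, the number of active frequencies at every stationary point is bounded independently of $N$, $W$, and $K$. The bound needs no incoherence condition and is attained up to a constant factor. For $2/3<\gamma\le1$ and $K=o(\sqrt N)$, at every regularization level, a global minimizer either has negligible energy or is spread over a fixed fraction of the grid. For the convex prior on a fixed grid, every nonnegligible estimate uses all the frequencies.

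structured sparsity | spectral decomposition | nonconvex regularization | phase transition | log-concavity

Many recorded signals consist of a few rhythms whose amplitudes drift over time. One way to extract them is to attach an envelope to each candidate frequency and penalize the roughness of the envelopes (1–3). Spectrotemporal pursuit, introduced by Ba, Babadi, Purdon, and Brown (1), also leaves it to the penalty to decide which frequencies are present. Its first prior, $f_1$, penalizes the sum over frequencies of the Euclidean norms of the envelope increments. This is a convex group lasso (4), and it is the case for which Ba et al. prove convergence to the global optimum. The second, $f_2$, penalizes the sum of the square roots of the total variations, and is used in their EEG and spike-train analyses. Both are proposed as ways to obtain sparsity in frequency. To our knowledge, the number of frequencies that either one selects has not been determined.

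Two features keep this question outside the usual theory of sparse recovery. First, the penalty measures how fast an envelope changes, so a frequency with a slow envelope is almost free even if it carries substantial energy. Second, the dictionary can be completely coherent. With windows of one sample, any single frequency can represent the whole record.

We answer the question for long Gaussian records and for a family of penalties containing both priors. An envelope of small roughness $b$ can improve the fit by order $b^{2/3}$ per window, and it costs $b^\gamma$. The main difficulty is to bound this improvement when other frequencies, fitted nonlinearly to the same data, are free to readjust. We do so with Anderson's inequality. The threshold $\gamma=2/3$ then separates the two priors, with $f_2$ on the sparse side and $f_1$ on the dense side.

## Significance

Sums of norms are the standard convex device for selecting a few groups of variables. For long Gaussian records, we show that this device fails when the groups are oscillations and the norms measure roughness. Moderate concavity does not repair it. A bound on the number of selected frequencies that is independent of the grid requires an exponent below two-thirds. With enough regularization and bounded signal energy per window, such a bound then holds at every local minimum.

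### Toy Example

Consider one oscillation in white noise, $y_t=a_te^{i\omega t}+v_t$, where $a_t$ is a stationary Gaussian envelope with bounded spectral density. The natural description uses one frequency and pays a fixed penalty per sample for the roughness of $a_t$.

A competing description uses all the frequencies $\omega_k=2\pi(k-1)/K$. Its envelopes are the short-time Fourier transform with a triangular window,

$$x_{n,k}=\frac1K\sum_t y_t\Big(1-\frac{|t-n|}{K}\Big)_+e^{-i\omega_kt}.\qquad[1]$$

It reproduces signal and noise exactly, because $\sum_kx_{n,k}e^{i\omega_kn}=y_n$. Away from the ends of the record, each increment $x_{n,k}-x_{n-1,k}$ combines $2K$ samples with weights of modulus $K^{-2}$, so its size is of order $K^{-3/2}$. The total penalty per sample is therefore of order

$$K\cdot K^{-3\gamma/2}=K^{1-3\gamma/2}.\qquad[2]$$

This is $K^{-1/2}$ for $f_1$ and $K^{1/4}$ for $f_2$. On a fine grid, $f_1$ prefers a classical spectrogram to the true decomposition, whereas $f_2$ does not. We now show that the same exponent governs the estimates themselves.

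### Theory: Sparsity in Frequency

**The Model.** The record has length $T=NW$. We observe $y\in\mathbb C^T$ with

$$y=s+v,\qquad I\preceq\Sigma:=\operatorname{Cov}(y)\preceq PI.\qquad[3]$$

Here $s$ and $v$ are independent zero-mean circular complex Gaussian vectors, $\operatorname{Cov}(v)=I$, and $P$ is fixed. The signal need not be stationary. If it is, one can take $P$ to be the peak of the spectrum of $y$. The integers $W\le K$ may depend on $N$. "With high probability" means with probability tending to one as $N\to\infty$.

Let $\mathbf x=(x_1,\dots,x_K)$, where $x_k\in\mathbb C^N$ is the envelope at $\omega_k$. We use the complex forward model of ref. 1, scaled so that each $E_k$ is an isometry:

$$F\mathbf x=\sum_{k=1}^KE_kx_k,\qquad (E_kz)_t=W^{-1/2}z_{\lceil t/W\rceil}e^{i\omega_kt}.\qquad[4]$$

A frequency is *active* if $x_k\ne0$. We write $\nu(\mathbf x)$ for the number of active frequencies, and $\mathbf x_B$ for $\mathbf x$ with the envelopes outside a set $B$ replaced by zero.

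**The Estimators.** Put $(\nabla z)_n=z_n-z_{n-1}$, with $z_0=0$. For $1\le p\le2$, the *roughness* $b(z)=N^{-1/p}\|\nabla z\|_p$ is a norm. It satisfies $\|\nabla z\|_1/N\le b(z)\le\|\nabla z\|/\sqrt N$, where $\|\cdot\|$ is the Euclidean norm. Writing $b_k=b(x_k)$, we minimize

$$J(\mathbf x)=\|y-F\mathbf x\|^2+N\lambda\sum_{k=1}^Kb_k^\gamma,\qquad 0<\gamma\le1.\qquad[5]$$

With their numerical smoothing constant $\epsilon$ set to zero, $f_1$ and $f_2$ correspond to $(p,\gamma)=(2,1)$ and $(1,\frac12)$. In both cases the parameter $\alpha$ of ref. 1 is proportional to $\lambda\sqrt N$ at fixed $W$.

We call $\mathbf x$ *stationary* if, among all $\mathbf x'$ supported on its active set, it minimizes the convex function

$$\|y-F\mathbf x'\|^2+N\sum_{k\text{ active}}\mu_k\,b(x'_k),\qquad\mu_k=\gamma\lambda b_k^{\gamma-1}.\qquad[6]$$

Up to an additive constant, this function majorizes $J$ on that subspace and touches it at $\mathbf x$. Hence every local minimizer of $J$ is stationary. Differentiating Eq. 6 along the ray through a stationary point gives

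$$2\operatorname{Re}\langle y-F\mathbf x,F\mathbf x\rangle=N\gamma\lambda\sum_kb_k^\gamma.\qquad[7]$$

**Exponents Below Two-Thirds.** Let $\gamma<2/3$. Suppose that $\mathbb E\|s\|^2/N$ is bounded and $\log K=o(N^{1-3\gamma/2})$. Theorem 1 provides constants $\lambda_0$ and $C$, depending only on $\gamma$, such that with high probability every stationary point with $\lambda\ge\lambda_0$ satisfies

$$\nu(\mathbf x)\le C\Big(\frac{P^\gamma}{\lambda}\Big)^{\frac{2}{2-3\gamma}}\frac{\|s\|^2}{N}.\qquad[8]$$

For $f_2$ the bound is $CP^2\lambda^{-4}$ times the signal energy per window. On pure noise, zero is the only stationary point. Under the same conditions, every global minimizer $\hat{\mathbf x}$ also satisfies

$$\|s-F\hat{\mathbf x}\|^2\le4\min_{\mathbf x}\Big\{\|s-F\mathbf x\|^2+N\lambda\sum_kb_k^\gamma\Big\}.\qquad[9]$$

**Exponents Above Two-Thirds.** Let $G(\mathbf x)=\|y\|^2-\|y-F\mathbf x\|^2$ be the energy explained by $\mathbf x$. Let $2/3<\gamma\le1$ and $K=o(\sqrt N)$. Theorem 2 shows that, with high probability, each global minimizer at each $\lambda>0$ obeys one of two alternatives. Either

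$$\|F\hat{\mathbf x}\|^2\le CK\log N,\qquad[10]$$

so that the fitted energy per window tends to zero, or $G(\hat{\mathbf x})>0$ and

$$G(\hat{\mathbf x}_B)\le C\Big(\frac{|B|}{K}\Big)^{1-\frac{2}{3\gamma}}G(\hat{\mathbf x})\quad\text{for every set }B.\qquad[11]$$

Here $C$ depends only on $P$ and $\gamma$. Taking $B$ to be the active set gives $\nu(\hat{\mathbf x})\ge cK$ with $c=c(P,\gamma)>0$. Thresholding does not help, because any $o(K)$ of the fitted components explain a vanishing share of $G(\hat{\mathbf x})$.

For $f_1$ with $W$ and $K$ fixed, Theorem 3 shows that every frequency is active unless Eq. 10 holds. Proposition 2 shows that a bound independent of the grid already fails at $\gamma=2/3$.

**Link to Additive Models and Nonconvex Sparse Recovery.** The power $b^{2/3}$ is familiar from the estimation of one function of bounded variation (5), and Eq. 9 is an oracle inequality of a standard type. The closest antecedent of our threshold is due to Yuan and Zhou (6). They found that minimax rates for additive models with component norms in an $\ell_q$ ball change form at $q=2/(2a+1)$, where $a$ is the smoothness. This is $2/3$ for one derivative. Their result concerns estimation error, and assumes that the squared norm of a sum is comparable to the sum of the squared norms of its components. That assumption fails for the dictionary in Eq. 4 whenever $K>W$.

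Bach (7) proved selection consistency for sums of Hilbert norms, with fixed component functions and an irrepresentability condition. The penalty $f_2$ is a group bridge (8) on the increments. Loh and Wainwright (9) showed that nonconvex penalties can select variables without incoherence, under restricted strong convexity. Chen et al. (10) bounded the support of local minimizers of $\ell_q$ problems by showing that nonzero entries cannot be small. We follow that plan. Their deterministic argument would give a bound that grows with $N$ here, and we replace it with Proposition 1.

The ingredients of that proposition are Anderson's inequality (11), wavelet coding of smoothness classes (12), and Maurey's randomization (13). Barron et al. (14) combined such randomization with code lengths in the analysis of penalized likelihood.

### Toy Example Revisited

Let $K$ be a multiple of $W$, and let $s=\sum_{j=1}^mE_{k_j}a_j$ have $m$ distinct carriers that are multiples of $2\pi/W$. Let the envelopes be independent stationary Gaussian sequences, with spectral density $V\ge1$ on $[-\beta,\beta]\subseteq[-\pi,\pi]$ and zero elsewhere. Keep $m,V,\beta$ fixed. We may take $P=1+V$, and $\mathbb E\|s\|^2=NmV\beta/\pi$. With high probability, $b(a_j)^2\le V\beta^3$ and $\|s\|^2\le NmV\beta$.

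Take $\gamma<2/3$, a grid allowed by Theorem 1, and $0<\eta\le1/26$. Set $\lambda=\eta V^{1-\gamma/2}\beta^{1-3\gamma/2}$, and suppose that the signal is strong enough for $\lambda\ge\lambda_0$. Then, with high probability, every global minimizer satisfies

$$\|s-F\hat{\mathbf x}\|^2\le4\pi\eta\,\mathbb E\|s\|^2,\qquad \frac m2\le\nu(\hat{\mathbf x})\le C\eta^{-\frac{2}{2-3\gamma}}\,m,\qquad[12]$$

where $C$ depends only on $\gamma$.

The upper bounds follow by substitution in Eqs. 8 and 9. For the lower bound, all windows of $F\hat{\mathbf x}$ lie in one subspace of $\mathbb C^W$ of dimension at most $\nu(\hat{\mathbf x})$. The empirical second-moment matrix of the windows of $s$ has $m$ nonzero eigenvalues, each tending in probability to $V\beta/\pi$. Fewer than $m/2$ frequencies would thus leave a relative squared error of at least $\frac12-o(1)$, which exceeds $4\pi\eta$.

With $\eta=1/26$, this family attains Eq. 8 up to a factor depending only on $\gamma$. In particular, $f_2$ describes $m$ rhythms accurately with order $m$ frequencies. On the same data and any fixed grid, $f_1$ either loses the signal or activates all $K$ frequencies.

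## Discussion

**Two Priors on Opposite Sides of a Threshold.** Ba et al. distinguish $f_2$ from $f_1$ by its ability to follow abrupt changes, which comes from its inner $\ell_1$ norm. Our results identify a separate role for its outer square root. For every inner norm with $1\le p\le2$, the outer exponent decides whether the number of frequencies stays bounded. The theorems hold simultaneously over their ranges of $\lambda$, so they cover data-driven choices within those ranges. The constant in Eq. 11 depends on $P$. At high signal-to-noise ratio on a moderate grid, the surplus frequencies of $f_1$ may therefore be faint.

**Alternate Approaches.** Later work has developed modular solvers for non-Markov priors (15) and generative models with oscillatory components (16). Theorems 2 and 3 concern the objective, and so apply to any solver that minimizes it. In additive regression, convex methods obtain sparsity by penalizing the size of each component as well as its roughness (17). Our results give a reason to consider the same modification of $f_1$.

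**Future Work.** We have bounded the number of selected frequencies and the reconstruction error, but have not located the frequencies. Our proofs do not cover $\epsilon>0$, deterministic signals, or point-process observations. For differences of order $d$ we expect the threshold $2/(2d+1)$, but we have proved only the case $d=1$.

### Appendix: The Gain from Additional Frequencies

For a positive semidefinite matrix $A$,

$$\operatorname{Var}(y^HAy)=\operatorname{tr}\big((A\Sigma)^2\big)\le P\|A\|\,\mathbb E(y^HAy).\qquad[13]$$

Thus $\|y\|^2\le2PT$ with high probability. Likewise, if $\mathbb E\|s\|^2/N$ is bounded, then $\|s\|^2/N$ is below a fixed constant with high probability.

For a set $B$ and positive weights $\mu_k$, define

$$\psi_{B,\mu}(y)=\min_{\mathbf x=\mathbf x_B}\Big\{\|y-F\mathbf x\|^2+N\sum_{k\in B}\mu_kb_k\Big\}.\qquad[14]$$

Each such $\psi$ is even and convex, and $0\le\psi(y)\le\|y\|^2$. The function $\|y\|^2-\psi(y)$ is also convex, being a maximum of affine functions. The empty set gives $\psi(y)=\|y\|^2$.

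Let $\Phi(b)=b^{2/3}$ for $b\le1$ and $\Phi(b)=1+\log b$ for $b\ge1$. Then $\Phi(b)\le b^a/a$ whenever $0<a\le2/3$.

**Proposition 1.** *Fix an integer $H\ge0$ and a compact interval $\mathcal I\subset(0,\infty)$, and put $L=(H+1)\log(KT)$. With high probability, for every $\psi=\psi_{B,\mu}$ with $|B|\le H$ and weights in $\mathcal I$, and for every $\mathbf x$,*

$$\psi(y)-\psi(y-F\mathbf x)\le C_0P\sum_k\Big\{N\Phi\big(b_k/\sqrt P\big)+L\min\big(1,N^{3/2}b_k\big)\Big\},\qquad[15]$$

*where $C_0$ is an absolute constant.*

We need two lemmas. The first says that a fixed shift of the data is unlikely to improve the fit, even after the frequencies in $B$ are refitted.

**Lemma 1.** *For every fixed $\psi=\psi_{B,\mu}$ and $u\in\mathbb C^T$,*
$$\mathbb E\exp\big\{[\psi(y)-\psi(y-u)]/P\big\}\le1.$$

**Proof 1.** The function
$$h(y)=y^H(\Sigma^{-1}-I/P)y+[\|y\|^2-\psi(y)]/P$$
is even and convex. The expectation is a constant multiple of $\int g_u$, where $g_u(y)=\exp\{-h(y)-\psi(y-u)/P\}$. Convexity gives
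$$g_0\big((y+y')/2\big)\ge\sqrt{g_u(y)g_{-u}(y')}\quad\text{for all }y,y'.$$
By the Prékopa–Leindler inequality (18), this pointwise bound implies $\int g_0\ge(\int g_u\int g_{-u})^{1/2}$. Evenness gives $\int g_{-u}=\int g_u$, so $\int g_u\le\int g_0$, an instance of Anderson's inequality. At $u=0$ the expectation is 1. ∎

**Lemma 2.** *There are a countable set $\mathcal Z\subset\mathbb C^N$ containing $0$ and a function $\ell\ge0$ on it, with $\ell(0)=0$ and $\sum_ze^{-\ell(z)}\le4N$, that have the following property. For each $x\in\mathbb C^N$, with $b=b(x)$, there is a random $Z\in\mathcal Z$ such that*

$$\mathbb EZ=x,\qquad \mathbb E\|Z-x\|^2+\mathbb E\ell(Z)\le CN\Phi(b),\qquad \mathbb P(Z\ne0)\le CN^{3/2}b.\qquad[16]$$

*The constant $C$ is absolute.*

**Proof 2.** Choose $h$ with $N\le2^h<2N$. Extend $x$ to length $2^h$ by repeating its last value, and expand it in the orthonormal Haar basis. Level $j\le h$ consists of the Haar functions with support of length $2^j$. Level $h+1$ is the constant function. Counting real and imaginary parts separately, level $j$ has $n_j\le8N2^{-j}$ coefficients.

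A complex coefficient at level $j\le h$ has modulus at most $2^{j/2}/2$ times the variation of $x$ on its support. Also, $\max_n|x_n|\le\|\nabla x\|_1\le Nb$. Hence the real coefficients at every level $j$ have $\ell_1$ norm
$$m_j\le2^{j/2}Nb.$$

Let $\phi(u)=u^{5/6}$ for $u\le1$ and $\phi(u)=1+\frac56\log u$ for $u\ge1$. This function is increasing and concave, with $\phi(0)=0$. Consequently $n\phi(m/n)$ is nondecreasing in both $n$ and $m$. Give an integer coefficient array $(z^{(j)})_j$ the length
$$A\sum_jn_j\phi\big(\|z^{(j)}\|_1/n_j\big),$$
where $A$ is a large absolute constant.

At most $\binom{2n+m}{m}$ vectors in $\mathbb Z^n$ have $\ell_1$ norm $m\ge1$. This number is at most $(3en/m)^m$ if $m\le n$, and at most $(2em/n)^{2n}$ if $m\ge n$. In both cases its logarithm is at most $Cn\phi(m/n)$. Moreover, $n\phi(m/n)\ge1+\frac56\log m$. For large $A$, each level therefore contributes a factor of at most 2 to the sum of $e^{-\text{length}}$ over all arrays. That sum is at most $2^{h+1}\le4N$.

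Let $\mathcal Z$ consist of the vectors synthesized from integer arrays and restricted to the first $N$ coordinates. Let $\ell(z)$ be the least length of an array producing $z$.

To obtain $Z$, round each real coefficient $\theta$ of $x$ at random to $\lfloor\theta\rfloor$ or $\lceil\theta\rceil$, preserving its mean. The rounded value has mean absolute value $|\theta|$ and variance at most $\min(|\theta|,1)$. Since $\phi(u)\ge\min(u,1)$, Jensen's inequality gives
$$\mathbb E\|Z-x\|^2+\mathbb E\ell(Z)\le(A+1)\sum_jn_j\phi(m_j/n_j)\le CN\sum_{j\ge1}2^{-j}\phi(2^{3j/2}b).$$
For $0<b\le1$, split the last sum at $2^j=b^{-2/3}$. The terms decay geometrically on both sides, and the sum is $O(b^{2/3})$. For $b\ge1$ it is $O(1+\log b)$. Finally, $\mathbb P(Z\ne0)\le\sum_jm_j\le CN^{3/2}b$. ∎

**Proof 3 (Proposition 1).** Cover $\mathcal I$ by a geometric grid of ratio $1+1/(2T)$. It has $O(T)$ points. For large $N$, at most $\mathcal N=(KT^2)^H$ functions $\psi_{B,\mu}$ have $|B|\le H$ and weights on this grid. Put $L_0=\log(4N^2K\mathcal N)$, and for $\mathbf z\in\mathcal Z^K$ put
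$$\Lambda(\mathbf z)=\sum_{k:z_k\ne0}\big(\ell(z_k)+L_0\big).$$
By Lemma 1, Markov's inequality, and a union bound,

$$\psi(y)-\psi(y-\sqrt PF\mathbf z)\le P\Lambda(\mathbf z)\qquad[17]$$

for all these $\psi$ and all $\mathbf z\ne0$, except with probability at most $\mathcal N\{(1+4Ne^{-L_0})^K-1\}\le2/N$. Fix a $y$ for which these inequalities hold and $\|y\|^2\le2PT$.

For general weights $\mu$, round up to grid weights $\mu'$. Then $\psi_{B,\mu}\le\psi_{B,\mu'}\le(1+\frac1{2T})\psi_{B,\mu}$. Hence Eq. 17 holds for $\psi_{B,\mu}$ with an extra term $\|y\|^2/(2T)\le P$ on the right. For $\mathbf z\ne0$, we absorb this term by replacing $L_0$ with $L_0+1\le CL$. For $\mathbf z=0$, both sides of Eq. 17 vanish.

Given $\mathbf x$, apply Lemma 2 independently to each $x_k/\sqrt P$, obtaining $\mathbf Z$. Jensen's inequality for the convex function $\|\cdot\|^2-\psi$ gives
$$\mathbb E_{\mathbf Z}\,\psi(y-\sqrt PF\mathbf Z)\le\psi(y-F\mathbf x)+P\sum_k\mathbb E\big\|Z_k-x_k/\sqrt P\big\|^2.$$
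The cross terms vanish by independence, however coherent the frequencies are. Now average Eq. 17 over $\mathbf Z$ and use Eq. 16. ∎

### Appendix: Sparsity Below the Threshold

**Theorem 1.** *Let $1\le p\le2$ and $0<\gamma<2/3$. There are constants $\lambda_0$ and $C$, depending only on $\gamma$, with the following property. Assume Eq. 3, that $\mathbb E\|s\|^2/N$ is bounded, that $W\le K$, and that $\log K=o(N^{1-3\gamma/2})$. Then, with high probability and simultaneously for all $\lambda\ge\lambda_0$, (i) every stationary point satisfies Eq. 8, and (ii) every global minimizer satisfies Eq. 9.*

**Proof 4.** For fixed $H$, the growth condition gives, uniformly in $b$,

$$L\min(1,N^{3/2}b)\le LN^{3\gamma/2}b^\gamma=o(N)\,b^\gamma.\qquad[18]$$

*The noise.* Apply Proposition 1 to $v$, with $P=1$ and $H=0$. With high probability, for all $\mathbf x$,

$$2\operatorname{Re}\langle v,F\mathbf x\rangle-\|F\mathbf x\|^2\le C_1N\sum_kb_k^\gamma,\qquad[19]$$

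where $C_1=C_0(1+1/\gamma)$. Set $\lambda_0=4C_1/\gamma$.

Let $\mathbf x$ be stationary. Add the inequality $2\operatorname{Re}\langle s,F\mathbf x\rangle-\|F\mathbf x\|^2\le\|s\|^2$ to Eq. 19, and use Eq. 7. This gives

$$\gamma\lambda\sum_kb_k^\gamma\le2\|s\|^2/N.\qquad[20]$$

*Components of large roughness.* Define $b_*$ by $\frac32C_0P^{2/3}b_*^{2/3-\gamma}=\gamma\lambda/3$, and let
$$B=\{k:b_k\ge b_*\},\qquad S=\{k:0<b_k<b_*\}.$$
We have $\lambda b_*^\gamma=c(\lambda/P^\gamma)^{2/(2-3\gamma)}$, with $c$ depending only on $\gamma$. Hence Eq. 20 bounds $|B|$ by the right side of Eq. 8.

In particular, with high probability $|B|\le H$ for a fixed $H$. If $k\in B$, then $\lambda$ and $b_k$ are bounded below by positive constants, and Eq. 20 bounds both above. The weights $\mu_k$ of Eq. 6, for $k\in B$, therefore lie in a fixed compact interval $\mathcal I\subset(0,\infty)$. Neither $H$ nor $\mathcal I$ depends on $N$, $\lambda$, or the stationary point. Proposition 1 thus applies to the data-dependent function $\psi=\psi_{B,\mu}$.

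*There are no other components.* Compare $\mathbf x$ in Eq. 6 with the points supported on $B$. This gives
$$\psi(y)\ge\|y-F\mathbf x\|^2+N\sum_{k\in B\cup S}\mu_kb_k\ge\psi(y-F\mathbf x_S)+N\gamma\lambda\sum_{k\in S}b_k^\gamma.$$
Apply Eq. 15 to $\mathbf x_S$, using $\Phi(b)\le\frac32b^{2/3}$ and Eq. 18. For large $N$,
$$\gamma\lambda\sum_{k\in S}b_k^\gamma\le\sum_{k\in S}\Big\{\tfrac32C_0P^{2/3}b_k^{2/3}+o(1)\,b_k^\gamma\Big\}\le\tfrac23\gamma\lambda\sum_{k\in S}b_k^\gamma.$$
Hence $S$ is empty, which proves (i).

*Accuracy.* Let $\hat{\mathbf x}$ be a global minimizer and $\mathbf x$ any competitor. Write $\hat u=F\hat{\mathbf x}$, $u=F\mathbf x$, and $\hat b_k=b(\hat x_k)$. Eq. 19, applied to $(\hat{\mathbf x}-\mathbf x)/4$, gives
$$2\operatorname{Re}\langle v,\hat u-u\rangle\le\tfrac14\|\hat u-u\|^2+4C_1N\sum_k(\hat b_k^\gamma+b_k^\gamma).$$
Insert this in $J(\hat{\mathbf x})\le J(\mathbf x)$. Since $4C_1\le\lambda$ and $\|\hat u-u\|^2\le2\|s-\hat u\|^2+2\|s-u\|^2$, we obtain
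$$\|s-\hat u\|^2\le3\|s-u\|^2+4N\lambda\sum_kb_k^\gamma,$$
which proves (ii). ∎

### Appendix: Spreading Above and at the Threshold

**Theorem 2.** *Let $1\le p\le2$ and $2/3<\gamma\le1$. Assume Eq. 3 and $W\le K=o(\sqrt N)$. With high probability, for every $\lambda>0$, every global minimizer either satisfies Eq. 10 or has $G(\hat{\mathbf x})>0$ and satisfies Eq. 11. The constant $C$ depends only on $P$ and $\gamma$.*

We compare the minimizer with two windowed Fourier transforms. Put $R=K/W\ge1$.

**Lemma 3.** *Under the assumptions of Theorem 2, the following hold with high probability.*

*(a) Some $\mathbf x$ satisfies $F\mathbf x=y$ and $\sum_kb_k^\gamma\le K(49PR^{-3})^{\gamma/2}$.*

*(b) For every power of two $D$ with $2R\le D\le N/\log N$, some $\mathbf x$ satisfies $G(\mathbf x)\ge NK/(16D)$ and $\sum_kb_k^\gamma\le K(4PD^{-3})^{\gamma/2}$.*

**Proof 5.** (a) Let $I_n$ be the set of times in window $n$. Put
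$$\tau_n(t)=\Big(1-\frac{\operatorname{dist}(t,I_n)}{K-W+1}\Big)_+,\qquad x_{n,k}=\frac{\sqrt W}{K}\sum_{t=1}^Ty_t\tau_n(t)e^{-i\omega_kt}.$$
For $t'\in I_n$, the taper $\tau_n$ equals 1 at $t'$ and vanishes at every other $t\equiv t'\pmod K$. Summing over $k$ gives $F\mathbf x=y$.

For $n\ge2$, the difference $\tau_n-\tau_{n-1}$ has modulus at most $\min\{1,W/(K-W+1)\}\le2/R$. It is supported on $2K$ consecutive integers, and each $t$ lies in at most $3R$ of these supports. Any $z$ supported on $2K$ consecutive integers satisfies $\sum_k|\sum_tz_te^{-i\omega_kt}|^2\le2K\|z\|^2$. Therefore
$$\sum_k\|\nabla x_k\|^2\le24R^{-2}\|y\|^2+R^{-1}\sum_{t\le K}|y_t|^2,$$
where the last term accounts for $n=1$. Its mean is at most $PW$, so it exceeds $PT/R^2$ with probability at most $R^2/N\to0$. Thus $\sum_kb_k^2\le49PKR^{-3}$ with high probability. Hölder's inequality gives (a).

(b) Form $\lfloor N/D\rfloor$ consecutive blocks of $D$ windows. Let $\chi_j$ be the unit vector that equals $\sqrt{2/D}\sin(\pi l/D)$ at position $l$ of block $j$ and vanishes elsewhere. The vectors $\nabla\chi_j$ have disjoint supports and squared norms at most $2\pi^2/D^2$.

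Cover each block by $\lceil DW/K\rceil$ intervals of $K$ samples. Orthogonality on each interval gives
$$\Big\|\sum_{j,k}c_{jk}E_k\chi_j\Big\|^2\le4\sum_{j,k}|c_{jk}|^2.$$
Hence $Q=\sum_{j,k}|(E_k\chi_j)^Hy|^2$ is a quadratic form whose matrix has norm at most 4. Its mean lies between $NK/(2D)$ and $PNK/D$. By Eq. 13 and Chebyshev's inequality,
$$NK/(4D)\le Q\le2PNK/D,$$
except with probability at most $32PD/N$. These probabilities sum to $O(P/\log N)$ over the allowed $D$.

Take $c_{jk}=\frac14(E_k\chi_j)^Hy$ and $x_k=\sum_jc_{jk}\chi_j$. Then $G(\mathbf x)\ge Q/2-Q/4\ge NK/(16D)$ and $\sum_kb_k^2\le4PKD^{-3}$. Hölder's inequality gives (b). ∎

**Proof 6 (Theorem 2).** Work on the events of Lemma 3 and of Proposition 1 with $H=0$. The latter gives, for all $\mathbf x$,

$$G(\mathbf x)\le C\sum_{k\text{ active}}\big(Nb_k^{2/3}+\log N\big).\qquad[21]$$

Let $\hat{\mathbf x}$ be a global minimizer. Write $\hat G=G(\hat{\mathbf x})$ and $\kappa=3\gamma/2-1>0$. Eq. 7 implies $\|F\hat{\mathbf x}\|^2\le\hat G$. Comparison with zero gives $N\lambda\sum_k\hat b_k^\gamma\le\hat G$. Using Eq. 21 and then maximizing over each $\hat b_k$, we get

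$$\hat G\le2\hat G-N\lambda\sum_k\hat b_k^\gamma\le CK\big(N\lambda^{-1/\kappa}+\log N\big).\qquad[22]$$

Let $D$ be the smallest power of two with $D\ge2R$ and $D^\kappa\ge32(4P)^{\gamma/2}\lambda$. By minimality, either $D<4R$ or $\lambda\ge cD^\kappa$.

If $D>N/\log N$, then $D\ge4R$ for large $N$, so $\lambda\ge cD^\kappa$. Eq. 22 then gives Eq. 10.

Suppose instead that $D\le N/\log N$. Comparison with the point in Lemma 3(b) gives

$$\hat G\ge\frac{NK}{16D}-N\lambda K(4P)^{\gamma/2}D^{-1-\kappa}\ge\frac{NK}{32D}.\qquad[23]$$

We also have

$$\sum_k\hat b_k^\gamma\le CKD^{-3\gamma/2}.\qquad[24]$$

If $D<4R$, this follows by comparison with the exact fit in Lemma 3(a). Otherwise $\lambda\ge cD^\kappa$, and Eq. 22 gives $N\lambda\sum_k\hat b_k^\gamma\le\hat G\le CNK/D$, which again implies Eq. 24.

Put $\theta=2/(3\gamma)<1$. By Eq. 21, Hölder's inequality, and Eq. 24,
$$G(\hat{\mathbf x}_B)\le CN|B|^{1-\theta}\Big(\sum_k\hat b_k^\gamma\Big)^\theta+C|B|\log N\le C\,\frac{NK}{D}\Big(\frac{|B|}{K}\Big)^{1-\theta}.$$
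Together with Eq. 23, this proves Eq. 11. ∎

For the convex prior, the optimality conditions give a stronger conclusion.

**Theorem 3.** *Let $(p,\gamma)=(2,1)$, assume Eq. 3, and fix $W\le K$. With high probability, every minimizer with $0<\lambda\le\sqrt{N/\log N}$ has all $K$ frequencies active, and every minimizer with larger $\lambda$ satisfies Eq. 10.*

**Proof 7.** The second claim follows from Eq. 22 with $\kappa=\frac12$. For the first, we show that an inactive frequency forces a fixed Gaussian matrix to be nearly singular. Constants may now depend on $P$, $W$, and $K$, but not on $\lambda$.

Let $\mathbf x$ be a minimizer and $r=y-F\mathbf x$. By Lemma 3(a), $b_j\le C$ for all $j$. Optimality gives $2E_j^Hr=\lambda\sqrt N\,\nabla^H\sigma_j$, where $\|\sigma_j\|\le1$ and $\nabla x_j=\|\nabla x_j\|\sigma_j$. Hence, for all $j$ and all $\chi\in\mathbb C^N$,

$$|\langle r,E_j\chi\rangle|\le\tfrac12\lambda\sqrt N\|\nabla\chi\|,\qquad\nabla^H\nabla x_j=q_jE_j^Hr,\qquad q_j=2b_j/\lambda.\qquad[25]$$

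Suppose that $x_k=0$. Put
$$e_j=W^{-1/2}(e^{i\omega_jl})_{l=1}^W,\qquad\zeta_j=e^{iW(\omega_j-\omega_k)},\qquad\mathcal A=\{j:\zeta_j=1\}.$$
Then $k\in\mathcal A$, and the vectors $e_j$ with $j\in\mathcal A$ are orthonormal.

Fix $W$ smooth real bumps with disjoint compact supports in $(0,1)$. Sample them at the points $n/N$ and normalize them to unit vectors. Let $\chi$ be one of these vectors. Its first and second differences are $O(N^{-3/2})$ and $O(N^{-5/2})$. Write $\mathbf y_n,\mathbf r_n\in\mathbb C^W$ for the $n$th windows of $y$ and $r$, and define
$$Y=\sum_n\chi_ne^{-iW\omega_k(n-1)}\mathbf y_n,\qquad\rho=\sum_n\chi_ne^{-iW\omega_k(n-1)}\mathbf r_n,\qquad S_j(z)=\sum_n\chi_n\zeta_j^{n-1}z_n.$$
Then $Y=\rho+\sum_jS_j(x_j)e_j$ and $S_j(E_j^Hr)=e_j^H\rho$. For $j\in\mathcal A$, Eq. 25 gives

$$|e_j^H\rho|=|\langle r,E_j\chi\rangle|\le C\lambda/\sqrt N.\qquad[26]$$

For $j\notin\mathcal A$, summation by parts gives
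$$S_j(\nabla^H\nabla x_j)=|1-\zeta_j|^2S_j(x_j)+\sum_n\zeta_j^{n-1}\delta_nx_{n,j},$$
where $\delta_n=\bar\zeta_j(\chi_n-\chi_{n-1})+\zeta_j(\chi_n-\chi_{n+1})$. The maximum and the total variation of $\delta$ are both $O(N^{-3/2})$. Since $\zeta_j\ne1$ is fixed, Abel summation shows that every tail sum of $\zeta_j^{n-1}\delta_n$ is $O(N^{-3/2})$. Writing $x_j$ as the cumulative sum of its increments bounds the last term by $O(N^{-3/2})\|\nabla x_j\|_1=O(N^{-1/2})$.

By Eq. 25, $S_j(x_j)=q_j|1-\zeta_j|^{-2}e_j^H\rho+O(N^{-1/2})$ for $j\notin\mathcal A$. Consequently,
$$Y=M\rho+\sum_{j\in\mathcal A\setminus\{k\}}S_j(x_j)e_j+O(N^{-1/2}),\qquad M=I+\sum_{j\notin\mathcal A}\frac{q_j\,e_je_j^H}{|1-\zeta_j|^2}.$$
The matrix $M$ is Hermitian, does not depend on the bump, and has norm at most $C(1+1/\lambda)$.

Choose a unit vector $g\in\mathbb C^W$ that is orthogonal to $e_j$ for $j\in\mathcal A\setminus\{k\}$ and satisfies $Mg\in\operatorname{span}\{e_j:j\in\mathcal A\}$. This is possible because there are only $(|\mathcal A|-1)+(W-|\mathcal A|)=W-1$ linear conditions. By Eq. 26, for each of the $W$ bumps,
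$$|g^HY|\le C(1+\lambda)/\sqrt N\le C/\sqrt{\log N}.$$
The $W\times W$ matrix whose columns are these vectors $Y$ therefore has least singular value $O(1/\sqrt{\log N})$.

This matrix depends only on $y$ and $k$. Its entries are orthonormal linear functionals of $y$, so their covariance lies between $I$ and $PI$. Its density is thus at most $P^{W^2}$ times that of a matrix with independent complex Gaussian entries of variance $P$. The latter law does not depend on $N$ and gives probability zero to singular matrices. So the event just found has probability tending to zero. A union bound over the $K$ choices of $k$ completes the proof. ∎

Finally, Theorem 1 does not extend to the threshold itself.

**Proposition 2.** *Let $\gamma=2/3$, $s=0$, and $K=W\to\infty$. For each fixed $\lambda>0$, with high probability every global minimizer has at least $\frac12Ke^{-\sqrt3\lambda^{3/2}}$ active frequencies.*

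**Proof 8.** Here $F$ is unitary, so $J$ is the sum of the separate terms $\|E_k^Hy-x_k\|^2+N\lambda b_k^{2/3}$. Let $\chi$ be the unit vector proportional to $(1,2,\dots,N)$. Then $b(\chi)\le\sqrt3N^{-3/2}$, and the variables $\xi_k=(E_k\chi)^Hy$ are independent standard complex Gaussians.

Replacing $x_k=0$ by $\xi_k\chi$ lowers the $k$th term by at least $|\xi_k|^2-3^{1/3}\lambda|\xi_k|^{2/3}$. Frequency $k$ is therefore active whenever $|\xi_k|^2>\sqrt3\lambda^{3/2}$. These events are independent and have probability $e^{-\sqrt3\lambda^{3/2}}$. The law of large numbers gives the claim. ∎

### References

1. Ba D, Babadi B, Purdon PL, Brown EN (2014) Robust spectrotemporal decomposition by iteratively reweighted least squares. *Proc Natl Acad Sci USA* 111(50):E5336–E5345.
2. Dragomiretskiy K, Zosso D (2014) Variational mode decomposition. *IEEE Trans Signal Process* 62(3):531–544.
3. Ding Y, Selesnick IW (2013) Sparse frequency analysis with sparse-derivative instantaneous amplitude and phase functions. arXiv:1302.6523.
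4. Yuan M, Lin Y (2006) Model selection and estimation in regression with grouped variables. *J R Stat Soc Series B* 68(1):49–67.
5. Mammen E, van de Geer S (1997) Locally adaptive regression splines. *Ann Stat* 25(1):387–413.
6. Yuan M, Zhou DX (2015) Minimax optimal rates of estimation in high dimensional additive models: Universal phase transition. arXiv:1503.02817.
7. Bach FR (2008) Consistency of the group Lasso and multiple kernel learning. *J Mach Learn Res* 9:1179–1225.
8. Huang J, Ma S, Xie H, Zhang CH (2009) A group bridge approach for variable selection. *Biometrika* 96(2):339–355.
9. Loh PL, Wainwright MJ (2017) Support recovery without incoherence: A case for nonconvex regularization. *Ann Stat* 45(6):2455–2482.
10. Chen X, Xu F, Ye Y (2010) Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J Sci Comput* 32(5):2832–2852.
11. Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc Am Math Soc* 6(2):170–176.
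12. Birgé L, Massart P (2000) An adaptive compression algorithm in Besov spaces. *Constr Approx* 16(1):1–36.
13. Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981* (École Polytechnique, Palaiseau), Exposé 5.
14. Barron AR, Huang C, Li JQ, Luo X (2008) The MDL principle, penalized likelihoods, and statistical risk. *Festschrift in Honor of Jorma Rissanen* (Tampere International Center for Signal Processing, Tampere).
15. Schamberg G, Ba D, Coleman TP (2018) A modularized efficient framework for non-Markov time series estimation. *IEEE Trans Signal Process* 66(12):3140–3154.
16. Song AH, Ba D, Brown EN (2021) PLSO: A generative framework for decomposing nonstationary time-series into piecewise stationary oscillatory components. *Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence*.
17. Koltchinskii V, Yuan M (2010) Sparsity in multiple kernel learning. *Ann Stat* 38(6):3660–3695.
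18. Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci Math (Szeged)* 34:335–343.
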